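# Deciding the Barrier Guarantee: The Complexity of Viscosity CBFs and Why the Multiplier Cannot Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirsch, Fisac and Herbert proved that a continuous function is a viscosity control barrier function (CBF) exactly when it provides the Barrier Guarantee, a decay bound that is required only up to an arbitrary multiplier $\theta<1$. We establish two limits on improving this characterization. First, for affine dynamics with binary or polytopic inputs and a linear decay rate, deciding whether a ReLU network is a viscosity CBF is $\Pi_2^p$-complete. One hidden layer suffices for hardness. Second, the guarantee with $\theta=1$ has no decidable characterization. For one fixed linear system of large dimension, with measurable $\pm1$ inputs, it is undecidable for ReLU networks. For continuously differentiable semialgebraic CBFs it is complete for the level $\Pi^1_2$ of the analytical hierarchy, and the states from which it can be met need not form a Borel set. The same completeness holds for control invariance of the closed safe set.

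## I. Introduction

Control barrier functions (CBFs) replace a statement about trajectories by an inequality that can be checked state by state [2]. Building on control barrier value functions [3], Hirsch, Fisac and Herbert [1] made this replacement exact. A continuous function satisfies the CBF inequality in the viscosity sense if and only if it provides their Barrier Guarantee.

Their theorem makes two concessions. The inequality must be checked where the function is not differentiable. Also, the decay bound holds only up to a multiplier $\theta<1$, and only the open safe set is certified. The multiplier is presented in [1, Remark 2] as technical, and [1, Appendix C] shows that the closed safe set can fail to be control invariant. One might hope for a cheaper equivalent test, or for a refined inequality that characterizes the case $\theta=1$.

In this work we rule out both improvements, the first under a standard complexity assumption. All lower bounds concern a bank of integrators with inputs $\pm1$, together with one decaying state. Table I summarizes them.

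| Functions | Every $\theta<1$ | $\theta=1$ (fixed large dimension) |
|---|---|---|
| ReLU networks | $\Pi_2^p$-complete (dimension part of the input) | $\Sigma^1_1$-hard |
| $C^1$ semialgebraic CBFs | always holds [1] | $\Pi^1_2$-complete |

*Table I. The complexity of deciding the guarantee for system (4) below. Both problems in the last column are undecidable.*

Exact verification of ReLU barriers is studied in [4], and passing from an almost-everywhere CBF condition to guarantees on trajectories is raised as future work in [5]. The closest complexity results that we know are at the first level of the polynomial hierarchy: verifying control invariance of polytopes [6] and verifying ReLU Lyapunov functions [7] are coNP-complete. Second-level questions about networks, without dynamics, appear in [8]. Our first reduction uses the familiar encoding of clauses by neurons [9] and the idea of hiding a hard problem in a test of local minimality [10].

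We note that invariance of closed semialgebraic sets is decidable in the neighboring settings. This is shown in [11] for polynomial systems without inputs, and it follows from the viability theorem [12] and quantifier elimination when the velocity sets are convex. Reachability for piecewise-constant vector fields is undecidable [13], and Zeno trajectories raise it through the arithmetical and hyperarithmetical hierarchies [14], [15]. We borrow from these works the idea of computing at shrinking scales. Here the dynamics are fixed and linear, the computation is stored in the set, and the only question is whether a trajectory can begin.

Ajtai and Becker proved a related $\Pi^1_2$-completeness theorem for path-connectedness of arbitrary compact sets (see [16, §37]), whereas our sets are semialgebraic. To handle computations that can run backward, we use an argument of Post [17].

## II. Problem Setting and Preliminaries

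As in [1], we consider $\dot{\mathbf x}=f(\mathbf x,\mathbf u)$ with $f$ Lipschitz and with measurable control signals taking values in a compact set $\mathcal U$. We need only the class $\mathcal K$ functions $\alpha(r)=\gamma r$ with $\gamma>0$. The *safe set* of a function $h$ is $\{h>0\}$.

**Definition 1 (Barrier Guarantee [1]).** A continuous $h$ provides the *Barrier Guarantee* if, for every $\theta\in[0,1)$ and every $x$ with $h(x)>0$, some trajectory from $x$ satisfies
$$h(\mathbf x(t))\ge\theta e^{-\gamma t}h(x)\quad\text{for all }t\ge0.\tag{1}$$

**Definition 2 (Viscosity CBF [1]).** A continuous $h$ is a *viscosity CBF* if
$$\max_{u\in\mathcal U}\nabla\varphi(x)\cdot f(x,u)\ge-\gamma h(x)\tag{2}$$
whenever $h(x)>0$, $\varphi$ is $C^1$, and $h-\varphi$ has a local maximum at $x$.

By [1, Corollary 1], these two properties are equivalent. A $C^1$ viscosity CBF is the same as a traditional CBF.

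For a set $K$, the *viability kernel* $\operatorname{Viab}(K)$ consists of the states from which some trajectory remains in $K$ forever. Thus $K$ is control invariant iff $\operatorname{Viab}(K)=K$. We use the *binary integrator*
$$\dot{\mathbf x}=\mathbf u,\qquad\mathcal U=\{-1,+1\}^n,\tag{3}$$
whose case $n=1$ is the example in [1, Remark 2], and its extension by a scalar state,
$$\dot{\mathbf x}=\mathbf u,\quad\dot{\mathbf z}=-\mathbf z,\qquad\mathcal U=\{-1,+1\}^n,\quad\gamma=1.\tag{4}$$

Write $[r]_+=\max\{r,0\}$. ReLU networks have rational weights. Semialgebraic sets and functions are given by first-order formulas over the real field with rational coefficients. The truth of such sentences is decidable by Tarski's theorem [18].

The class $\Pi_2^p$ is the universal second level of the polynomial hierarchy [19], and it contains NP and coNP. A set of integers is $\Sigma^1_1$ if it has a definition $\exists\mu\,\mathcal P$, and $\Pi^1_2$ if it has a definition $\forall\sigma\,\exists\mu\,\mathcal P$. Here $\sigma,\mu$ range over integer sequences, and $\mathcal P$ is *arithmetical*, meaning that it quantifies only over integers. Hardness for these two classes refers to computable many-one reductions. A problem that is hard for either is not arithmetical, and in particular is undecidable [20, Ch. 16].

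## III. The Lossless Barrier Guarantee

**Definition 3.** A continuous $h$ provides the *Lossless Barrier Guarantee* if, from every $x$ with $h(x)>0$, some trajectory satisfies
$$h(\mathbf x(t))\ge e^{-\gamma t}h(x)\quad\text{for all }t\ge0.\tag{5}$$

**Remark 1.** If every velocity set $f(x,\mathcal U)$ is convex, the trajectories from a given state form a compact set under locally uniform convergence. Letting $\theta\to1$ in (1) then gives (5). Convexity is not assumed in [1], and it fails for on-off actuators.

The following lemma connects (5) to control invariance of a closed set.

**Lemma 1.** *Let $\psi:\mathbb R\to(-\infty,1]$ be concave, with $\psi(z)=z$ for $z\le\frac12$. Let $P:\mathbb R^n\to\mathbb R_{\ge0}$ be continuous, with zero set $K$. Suppose that for each $x$ with $P(x)\le1$ there is an $x^*$ such that $\|x-x^*\|_\infty\le\frac12$ and*
$$P(x^*+\lambda(x-x^*))\le\lambda P(x)\quad\text{for all }\lambda\in[0,1].\tag{6}$$
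*Set $h(x,z)=\psi(z)-P(x)$. With $h$ considered for (4) and $K$ for (3):*

*(a) $h$ provides the Barrier Guarantee.*

*(b) For $x\in K$, the bound (5) can be met from $(x,\frac12)$ iff $x\in\operatorname{Viab}(K)$.*

*(c) The following are equivalent: $K$ is control invariant; $h$ provides the Lossless Barrier Guarantee; $\{h\ge0\}$ is control invariant.*

*Proof.* Let $h(x,z)\ge0$, so that $P(x)\le1$. Concavity gives $\psi(e^{-t}z)\ge e^{-t}\psi(z)$. Fix $\rho>0$ with $\rho\ge P(x)$. The curve $\bar{\mathbf x}(t)=x^*+e^{-2t}(x-x^*)$ has 1-Lipschitz coordinates, and (6) gives $P(\bar{\mathbf x}(t))<e^{-t}\rho$ for $t>0$.

Partition each interval $[2^i,2^{i+1}]$, $i\in\mathbb Z$, into finitely many pieces. On each piece let each input be $+1$ and then $-1$, switching so that the state agrees with $\bar{\mathbf x}$ at both ends. If the partitions are fine enough, this gives a trajectory from $x$ with $P(\mathbf x(t))\le e^{-t}\rho$. Hence
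$$h(\mathbf x(t),\mathbf z(t))\ge e^{-t}(\psi(z)-\rho).$$

If $x\notin K$, the choice $\rho=P(x)$ gives (5). If $x\in K$ and $h(x,z)>0$, the choice $\rho=(1-\theta)h(x,z)$ gives (1). This proves (a).

If $x\in\operatorname{Viab}(K)$, remaining in $K$ gives (5). If $x\in K\setminus\operatorname{Viab}(K)$ and $0\le z\le\frac12$, every trajectory has $P(\mathbf x(t))>0$ at some time. At that time $h<e^{-t}z=e^{-t}h(x,z)$. Taking $z=\frac12$ and $z=0$ proves (b) and (c). ∎

**Example 1.** For $n=1$ and $P(x)=4x^2$, the set $K=\{0\}$ is not control invariant, so the multiplier is needed. For $n=2$, consider the wedge $|x_2|\le x_1/2$. No admissible velocity points into it from its apex. The apex nevertheless lies in its viability kernel, since a trajectory can zigzag outward with switching times accumulating at $t=0$. Our second construction makes the existence of such a start depend on an infinite computation.

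## IV. Main Theoretical Results

The first theorem gives the cost of checking the characterization in [1].

**Theorem 1.** *(a) Given rational affine dynamics, an input set that is $\{-1,+1\}^m$ or a rational polytope, a rational $\gamma>0$, and a ReLU network $h$, deciding whether $h$ is a viscosity CBF is in $\Pi_2^p$.*

*(b) The problem is $\Pi_2^p$-hard for system (4), with $n$ part of the input. This holds even for networks with one hidden layer that*

- *have a bounded safe set,*
- *satisfy the viscosity inequality outside finitely many line segments, and*
- *either are viscosity CBFs or have a safe set that is not control invariant.*

*Part (b) also holds with $\mathcal U=[-1,1]^n$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm converts a network with one hidden layer into a mixed-integer linear program that is infeasible exactly when the network is a viscosity CBF for (4).*

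*Proof.* Infeasibility is in coNP, so such an algorithm would give $\mathrm{NP}\subseteq\Pi_2^p\subseteq\mathrm{coNP}$. ∎

**Remark 2.** For (4), checking the CBF inequality almost everywhere is in coNP. A violation is certified by the activation pattern of a full-dimensional linear region and checked by linear programming. The extra level in Theorem 1 therefore comes from the points of non-differentiability.

We now turn to $\theta=1$, beginning with sets.

**Theorem 2.** *There is an $n_0$ such that the following hold for the binary integrator (3), for each fixed $n\ge n_0$.*

*(a) Control invariance of compact semialgebraic sets is $\Pi^1_2$-complete.*

*(b) Control invariance of finite unions of rational polytopes is $\Sigma^1_1$-complete.*

*(c) Some compact semialgebraic set has a viability kernel that is not Borel.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Fix $n\ge n_0$ and consider (4). Let $\mathcal H$ be the class of $C^1$ semialgebraic CBFs $h$ for which $\{h\ge0\}$ is compact and $0$ is a regular value.*

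*(a) Deciding whether $h\in\mathcal H$ provides the Lossless Barrier Guarantee is $\Pi^1_2$-complete. So is deciding whether $\{h\ge0\}$ is control invariant.*

*(b) Both problems are $\Sigma^1_1$-hard for ReLU networks that are viscosity CBFs with bounded safe sets.*

*(c) For some $h\in\mathcal H$, the safe states from which (5) can be met do not form a Borel set.*

*Proof.* See Appendix C. ∎

The viscosity inequality is a first-order sentence about $h$, because test gradients can be replaced by superdifferentials [21, Lemma II.1.7]. The same is true of conditions on tangent cones, Dini derivatives, or derivatives of any fixed order. No such condition characterizes the lossless case.

**Corollary 2.** *For (4) with $n\ge n_0$, no first-order sentence over the real field, with an added symbol for $h$, holds for exactly those $h\in\mathcal H$ that provide the Lossless Barrier Guarantee. Neither does any computably enumerated conjunction or disjunction of such sentences.*

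*Proof.* By Tarski's theorem, the property or its negation would be computably enumerable, contradicting Theorem 3(a). ∎

Theorem 3(c) likewise excludes a description by the usual value functions. The set in question is not a level set or super-level set of any semicontinuous function, or of any pointwise limit of a sequence of such functions.

**Remark 3.** Theorems 2 and 3 rely on non-convex input sets and on measurable signals, both of which are allowed in [1]. The trajectories that decide our instances switch infinitely often as $t\downarrow0$. The number $n_0$ is determined by the size of one counter machine, and we have not computed it.

## V. Conclusion

The multiplier in the Barrier Guarantee is what makes a characterization by a differential inequality possible for general compact input sets. With it, verifying ReLU networks for (4) is $\Pi_2^p$-complete. Without it, verification is undecidable in a fixed dimension, even for traditional CBFs. We leave open the smallest dimension in which undecidability occurs, and whether the bound in Theorem 3(b) is exact.

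## Appendix

### A. Proof of Theorem 1

Write $h'(x;v)$ for the one-sided directional derivative. The next lemma is a special case of Subbotin's equivalence between viscosity and directional inequalities [22]. We derive it from [1].

**Lemma 2.** *In the setting of Theorem 1(a), $h$ is a viscosity CBF iff for every $x$ with $h(x)>0$,*
$$h'(x;f(x,u))\ge-\gamma h(x)\quad\text{for some }u\in\operatorname{co}\mathcal U.\tag{7}$$
*Moreover, (7) at a point implies (2) at that point.*

*Proof.* If $h-\varphi$ has a local maximum at $x$, then $\nabla\varphi(x)\cdot v\ge h'(x;v)$ for all $v$. Since $f$ is affine in $u$, (7) implies (2).

Conversely, apply (1) with $\theta=1-j^{-2}$ and $t=1/j$ to obtain trajectories $\mathbf x_j$. We have $j(\mathbf x_j(1/j)-x)=f(x,u_j)+o(1)$, where $u_j\in\operatorname{co}\mathcal U$ is the average input. Since $h$ is Lipschitz and piecewise affine, any limit point of $(u_j)$ satisfies (7). ∎

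*Proof of Theorem 1(a).* Introduce variables for the value and directional derivative of each neuron. If a neuron's input has value $\ell$ and derivative $\ell'$, its output has value $[\ell]_+$. The output's derivative is $\ell'$, $[\ell']_+$ or $0$ according as $\ell$ is positive, zero or negative.

The condition of Lemma 2 is thus a $\forall\exists$ sentence of polynomial length over the reals, whose matrix is a Boolean combination of rational linear inequalities. Sontag [23] proved that the truth of such sentences is in $\Pi_2^p$. ∎

*Proof of Theorem 1(b).* It is $\Pi_2^p$-complete to decide $\forall y\,\exists\sigma\,\Phi(y,\sigma)$, where $\Phi$ is a 3-CNF formula [19]. Regard $y$ and $\sigma$ as sign vectors, with $+1$ meaning true, and let $\Phi$ have $M$ clauses.

Use real coordinates $x=(y,w,\tau)$, with one $w_j$ for each $\sigma_j$. Represent a literal $\pm y_i$ by the function $\ell=1\pm y_i$, and a literal $\pm\sigma_j$ by $\ell=\tau\pm w_j$. Define
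$$Q=\tfrac12-\tau+\sum_{\text{clauses }C}\Big[2\tau-\sum_{\ell\in C}\ell\Big]_+,$$
$$R=\sum_i\big||y_i|-1\big|+\sum_j\big||w_j|-|\tau|\big|+[-\tau]_++[\tau-\tfrac12]_+,$$
$$P=Q+(8M+2)R,\qquad\psi(z)=1-|z-1|,\qquad h=\psi(z)-P(x).$$
The identity $\big||p|-|q|\big|=|p+q|+|p-q|-|p|-|q|$ shows that $h$ is a network of polynomial size with one hidden layer. The function $Q$ is $(8M+1)$-Lipschitz for $\|\cdot\|_\infty$.

The zero set $X$ of $R$ consists of the points $(y,\tau\sigma,\tau)$ with $y,\sigma$ sign vectors and $0\le\tau\le\frac12$. At such a point a false literal has value $0$ and a true literal has value at least $2\tau$. Thus, if $N(y,\sigma)$ counts the violated clauses,
$$P=Q=\tfrac12+(2N(y,\sigma)-1)\tau\ge0\quad\text{on }X.\tag{8}$$

Given any $x$, clamp $\tau$ to $\tau'\in[0,\frac12]$, and set $y_i'=\operatorname{sign}y_i$ and $w_j'=\tau'\operatorname{sign}w_j$, with $\operatorname{sign}0=1$. This gives $x'\in X$ with $\|x-x'\|_\infty\le R(x)$, so
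$$P(x)\ge P(x')+R(x).\tag{9}$$
In particular $P\ge R$, and the safe set is bounded.

Call a sign vector $y$ *bad* if $\Phi(y,\cdot)$ is unsatisfiable. We claim that if $P(x)<1$, and $x$ is not $(y,0,0)$ with $y$ bad, then
$$P'(x;v)\le-P(x)\quad\text{for some }v\in[-1,1]^n.\tag{10}$$

First let $x\notin X$. If some $|y_i|\ne1$ or some $|w_j|\ne|\tau|$, move that coordinate so that its term in $R$ decreases at unit rate. Otherwise $w=\tau\sigma$ with $\tau\notin[0,\frac12]$, and we move toward $X$ along $\pm(0,\sigma,1)$. In both cases $R'=-1$, so $P'\le-1$.

Next let $x\in X$, and use (8).

- If $N\ge1$ and $\tau>0$, the direction $-(0,\sigma,1)$ gives $P'\le-1$.
- If $N=0$ and $\tau<\frac12$, the direction $(0,\sigma,1)$ gives $P'=-1$. This covers $\tau=0$ when $y$ is not bad, since $\sigma$ may then be chosen freely.
- If $N=0$ and $\tau=\frac12$, then $P=0$, and we take $v=0$.

This proves (10). Concavity gives $\psi'(z;-z)\ge-\psi(z)$, so (10) implies (7). Hence (2) holds on the safe set outside the segments $\{(y,0,0)\}\times[0,2]$ with $y$ bad. If the quantified formula is true, $h$ is therefore a viscosity CBF.

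If some $y$ is bad, start at $x=(y,0,0)$ and $z=1$, where $h=\frac12$. At time $\ln2<1$, the $y$-coordinates still have their initial signs, for any input with values in $[-1,1]^n$. Then (8) and (9) give $P\ge\frac12$, while $\psi(z)=\frac12$. Every trajectory has left the safe set. That set is not control invariant, and $h$ is not a viscosity CBF. ∎

### B. Proof of Theorem 2

We build a cone in which admissible curves simulate a counter machine. The machine passes between adjacent nodes of a tree, with deeper nodes stored closer to the origin. The length that represents one counter unit can be chosen afresh for each passage. This lets arbitrarily long computations fit into summable times.

#### 1) Trees

We use the standard enumeration of the $\Sigma^1_1$ subsets of $\{0,1\}^{\mathbb N}$ [20, Ch. 16]. There is a computable relation $\mathcal R$ such that the sets
$$B_e=\{\sigma:\exists\mu\in\mathbb N^{\mathbb N}\ \forall j\ \ \mathcal R(e,\sigma|_j,\mu|_j)\},\qquad e\in\mathbb N,$$
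have the following properties. Here $|_j$ denotes the prefix of length $j$.

- **(F1)** $\{e:B_e=\{0,1\}^{\mathbb N}\}$ is $\Pi^1_2$-complete.
- **(F2)** $\{e:(0,0,\dots)\in B_e\}$ is $\Sigma^1_1$-complete.
- **(F3)** Some $B_e$ is not Borel. The set of codes of trees with an infinite branch is an example [16, §27].

Define a rooted tree $\mathcal T_e$ whose nodes carry closed rational intervals. The root carries $[0,1]$. A pair of nonempty finite sequences $(\sigma,\mu)$ of equal length, with $\sigma$ binary, is a node if $\mathcal R(e,\sigma|_j,\mu|_j)$ holds for every $j$ up to that length. These nodes are ordered by extension, and $(\sigma,\mu)$ carries the middle-thirds Cantor interval with address $\sigma$.

Also fix a computable list of closed rational intervals whose union is the complement of the Cantor set in $[0,1]$. For each of them, attach to the root an infinite chain of nodes carrying that interval.

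Code the nodes by positive integers $m$. Write $|m|$ for the depth and $I_m=[l_m,r_m]$ for the interval. Membership, parent and interval are computable from $(e,m)$, and each interval lies in that of its parent.

Let $A_e$ be the set of numbers that lie in all the intervals along some infinite branch. It is the union of the complement of the Cantor set in $[0,1]$ and the copy of $B_e$ inside the Cantor set. Therefore
$$\text{“}A_e=[0,1]\text{” is }\Pi^1_2\text{-hard},\quad\text{“}0\in A_e\text{” is }\Sigma^1_1\text{-hard},\quad\text{and some }A_e\text{ is not Borel}.\tag{11}$$

#### 2) A counter machine

Associate with a node $m$ the vector
$$W(m)=2^{-|m|}\,(1,\ 1/m,\ l_m,\ r_m).$$
A positive multiple $\kappa W(m)$ determines both $m$ and $\kappa$. Define $G_e:\mathbb N^4\to\mathbb N^4$ as follows. If $b=\kappa W(m)$ with $\kappa>0$, the node $m$ has a parent $m'$, and $\kappa W(m')\in\mathbb N^4$, set $G_e(b)=\kappa W(m')$. Otherwise set $G_e(b)=b$.

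A counter machine is a deterministic finite program acting on non-negative integer counters. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if not. Such machines compute all computable functions [24].

**Lemma 3.** *There is a counter machine that, started with counters $(b,e,0,\dots,0)$, always halts with counters $(G_e(b),0,\dots,0)$. In the first case of the definition of $G_e$, it takes at most $Eb_1+N(e,m)$ steps, where $E$ is an absolute constant and $N(e,m)$ does not depend on $\kappa$.*

*Proof.* Test that $b_2>0$, and divide $b_1$ by $b_2$ to obtain $m$. From $(e,m)$ alone, test that $m$ is a non-root node and compute $l_m,r_m,1/m',l_{m'},r_{m'}$ in lowest terms. Test that $b_3=l_mb_1$ and $b_4=r_mb_1$. Then form $2b_1(1,1/m',l_{m'},r_{m'})$. If a test fails or a division is not exact, return $b$ instead. Finally, clear the auxiliary counters.

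Copying, comparing, doubling, clearing and division with remainder take time linear in their operands. Multiplying an integer $B$ by a fraction $i/j\in[0,1]$ takes $O(B+j)$ steps: divide by $j$, and add $i$ once for each unit of the quotient. In the first case all entries of $b$ are at most $b_1$, so the bound follows. ∎

Let $\mathcal M_e$ be this machine preceded by a single instruction that adds $e$ to the fifth counter. Its number of instructions does not depend on $e$.

#### 3) A graph of reversible moves

Use registers $y=(a,c)$, where $a\in\mathbb R^4$ and $c$ lists the counters of $\mathcal M_e$. Put
$$b=a+(c_1,\dots,c_4).$$

We define a finite graph. Each edge $\eta$, from $q$ to $q'$, has an integer displacement $\delta_\eta$ and a set of *guarded* registers on which $\delta_\eta$ vanishes. A *move* goes from $(q,y)$ to $(q',y+\delta_\eta)$, or in the reverse direction. It is allowed when both register vectors are non-negative and the guarded registers are zero.

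The vertices are the states of $\mathcal M_e$ and one further vertex $d$, the *dock*. There are three kinds of edges.

- **Instructions.** An addition gives one edge with the corresponding displacement. A branch on $c_i$ gives two: one with zero displacement guarding $c_i$, and one that subtracts $1$ from $c_i$.
- **Transfers.** For each $i\le4$, a loop at $d$ subtracts $1$ from $a_i$ and adds $1$ to $c_i$.
- **Gates.** Two edges with zero displacement join $d$ to the initial state and to the halting state. Both guard all of $a$ and all $c_i$ with $i>4$.

Call $b,b'\in\mathbb R^4$ *linked* if they are equal, or if $b=\kappa W(m)$ and $b'=\kappa W(m')$ for one $\kappa>0$ and nodes at tree distance at most two. This relation is unchanged by a common positive scaling.

**Lemma 4.** *In a sequence of moves starting at $d$ with $c=0$, the values of $b$ at consecutive visits to $d$ are linked. If they differ, then $a=0$ at both visits.*

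*Proof.* The vector $c$ remains integral. A transfer preserves $b$. Any other return to $d$ begins and ends at a gate, where $a=0$ and $c=(b,0)$.

Between the gates, each move joins a configuration of $\mathcal M_e$ to its unique successor. The eventual output of the machine is therefore preserved in either direction. This output is $G_e(b)$ at the initial gate and $b$ at the halting gate. Thus the two values satisfy $\{b,G_e(b)\}\cap\{b',G_e(b')\}\ne\emptyset$, which implies that they are linked. ∎

Now divide every edge into three. The middle edge keeps the displacement and guards, and the outer two have neither. The graph then has no loops or parallel edges. Between consecutive visits to original vertices, a sequence of moves has either no effect or the effect of one original move. Hence Lemma 4 remains valid.

#### 4) The cone

Introduce a coordinate $p_q$ for each vertex $q$, and one more coordinate $p_o$. Let $s$ be the sum of all coordinates of $p$. It will be the length of one counter unit. Write $\mathbf 1_q$ for a coordinate vector.

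For $\omega\in[0,1]$, let $C(\omega)$ be the union of the following cones in the orthant $p\ge0$, $y\ge0$:
$$C_\eta=\{\operatorname{supp}p\subseteq\{q,q'\},\ \text{the guarded registers of }\eta\text{ vanish}\}$$
for each edge $\eta$ from $q$ to $q'$, and
$$C_0=\{\operatorname{supp}p\subseteq\{o,d\},\ c=0,\ s\le a_1,\ a_3\le\omega a_1\le a_4\}.$$
Define the directions
$$v_1=(\mathbf 1_o,0),\qquad v_2=(\mathbf 1_d-\mathbf 1_o,0),\qquad v_\eta=(\mathbf 1_{q'}-\mathbf 1_q,\delta_\eta),$$
and list them all as $v_1,\dots,v_{k-1}$. The number $k$ does not depend on $e$.

An *escape* is a nonconstant Lipschitz curve $\Gamma:[0,T]\to C(\omega)$ with $\Gamma(0)=0$ and $\dot\Gamma\in\{0,\pm v_1,\dots,\pm v_{k-1}\}$ almost everywhere.

**Lemma 5.** *An escape exists iff $\omega\in A_e$. In that case there is one whose velocity is almost everywhere nonzero.*

*Proof.* ($\Leftarrow$) Let $m_0,m_1,\dots$ be a branch, starting at the root, whose intervals contain $\omega$. The points $X_j$ given by $p=0$, $a=W(m_j)$, $c=0$ lie in $C_0$ and tend to zero.

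We join $X_{j+1}$ to $X_j$. Choose a positive integer $\kappa$ such that $\kappa W(m_{j+1})$ and $\kappa W(m_j)$ are integral. Follow $v_1$ and then $v_2$, each for time $1/\kappa$. This stays in $C_0$ because $1/\kappa\le2^{-j-1}$.

Represent a configuration $(q,y)$ by the point $(\mathbf 1_q,y)/\kappa$. An allowed move along $\eta$ is then a segment in $C_\eta$, traversed with velocity $\pm v_\eta$ in time $1/\kappa$. Transfer all of $a$ to the counters, run $\mathcal M_e$, and transfer the result back. Then follow $-v_2$ and $-v_1$ to reach $X_j$.

By Lemma 3 this takes time at most $E'2^{-j}+N'/\kappa$, where $E'$ is absolute and $N'$ does not depend on $\kappa$. For large $\kappa$ the time is at most $(E'+1)2^{-j}$. These times are summable. Concatenating the paths in order of decreasing $j$, and adding the origin as the initial point, gives the required escape.

($\Rightarrow$) Let $\Gamma$ be an escape. A Lipschitz function has zero derivative almost everywhere on its zero set. Consequently, for almost every $t$,
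$$\dot\Gamma=\pm v_\eta\ \Rightarrow\ p_q,p_{q'}>0,\qquad\dot\Gamma\in\{\pm v_1,\pm v_2\}\ \Rightarrow\ p_o>0.\tag{12}$$
In the first case $\Gamma\in C_\eta$, because no other cone permits that support.

If $p_o$ vanished identically, (12) would give $s\equiv0$, and $\Gamma$ would be constant. We may therefore shorten the curve so that $p_o(T)>0$. Then $\Gamma(T)\in C_0$ and $a_1(T)>0$.

Let $H=\{t:\Gamma(t)\in C_0\}$. This set is closed and contains $0$ and $T$. By (12), $\dot y=0$ almost everywhere on $H$. Call the components of $[0,T]\setminus H$ *excursions*.

*Step 1: each excursion is a finite sequence of moves.* On the closure of an excursion $p_o=0$, so $s$ is constant. If $s=0$, then (12) makes $\Gamma$ constant there, which is impossible. Thus $s>0$. At both ends we have $p=s\mathbf 1_d$, $c=0$ and $a_1\ge s$.

Call $t$ a *vertex time* if $p(t)=s\mathbf 1_q$ for some $q$. By (12), $\dot\Gamma=0$ at almost all vertex times. On a maximal open interval without vertex times, the support of $p$ is a fixed edge $\eta$, and $\dot\Gamma\in\{0,\pm v_\eta\}$ almost everywhere. The increment of $\Gamma$ over that interval is therefore $0$ or $\pm sv_\eta$.

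A nonzero increment takes time at least $s$, so there are finitely many of them. Observed at vertex times, $(q,y/s)$ thus performs a finite sequence of allowed moves, to which Lemma 4 applies.

*Step 2: there are infinitely many changes of $a$.* Call an excursion *productive* if $a$ differs at its two ends. Since $b=a$ at the ends, Lemma 4 shows that $a$ vanishes at some time during a productive excursion. As $|\dot a_1|\le1$, its duration is at least its initial value of $a_1$. If two times in $H$ have no productive excursion between them, integrating $\dot a$ shows that $a$ is the same at both.

Let $t_*<T$ be the last time in $H$ at which $a_1=0$. No excursion starts at $t_*$, by Step 1, so $H$ accumulates at $t_*$ from the right.

For $t\in H$ with $t>t_*$, the function $a_1$ has a positive minimum on $H\cap[t,T]$. Hence $[t,T]$ contains only finitely many productive excursions. On the other hand, $a_1(t)$ is positive and tends to zero as $t\downarrow t_*$ in $H$. There are therefore infinitely many productive excursions after $t_*$, and they accumulate only at $t_*$.

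*Step 3: these changes trace a branch.* List backward in time the dock visits in the move sequences of these excursions, including their endpoints. We obtain times $t_j\to t_*$, infinitely many of them in $H$, such that $b(t_j)$ and $b(t_{j+1})$ are linked.

These vectors are not all equal. Hence $b(t_j)=\kappa W(m_j)$ for a single $\kappa>0$ and nodes $m_j$, with consecutive nodes at distance at most two. Since
$$\kappa2^{-|m_j|}=b_1(t_j)\longrightarrow b_1(t_*)=0,$$
the depths tend to infinity. For each $i$, the ancestor of $m_j$ at depth $i$ is therefore eventually constant. These ancestors form an infinite branch.

Whenever $t_j\in H$, the last constraint of $C_0$ gives $\omega\in I_{m_j}$. By nesting, $\omega$ lies in every interval of the branch. Thus $\omega\in A_e$. ∎

#### 5) Embedding in the binary integrator

For $\xi=(\xi',\xi_k)\in\mathbb R^{k-1}\times\mathbb R$, define
$$D(\omega)=\Big\{\xi:\ \sum_{j<k}\xi_jv_j\in C(\omega),\quad|\xi_k|\le\|\xi'\|_\infty\le1\Big\}.$$
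Consider motion in $D(\omega)$ with velocities in $\{\pm\mathbf 1_1,\dots,\pm\mathbf 1_k\}$. From any nonzero point one can remain in $D(\omega)$ forever by oscillating $\xi_k$.

A motion from zero cannot have $\xi'\equiv0$, since that would force $\xi_k\equiv0$. It therefore projects to an escape. Conversely, the escape constructed in Lemma 5 lifts to a motion from zero with $\xi_k=0$. We follow it until a time $t\le1$ at which $\xi'\ne0$, and then oscillate. Hence one can remain in $D(\omega)$ from zero iff $\omega\in A_e$.

Set $n_0=k+3$. With $S=\xi_1+\dots+\xi_k$, define the linear injection
$$L(\xi,\omega)=(S,\ S+\omega,\ S-\omega,\ S-2\xi_1,\dots,S-2\xi_k).$$
For $n>n_0$, append further copies of $S$. Then
$$L(\xi,\omega)\in\{-1,+1\}^n\iff\omega=0\text{ and }\xi\in\{\pm\mathbf 1_1,\dots,\pm\mathbf 1_k\}.\tag{13}$$
Indeed, if $S=1$, the next two coordinates force $\omega=0$, and the following $k$ force each $\xi_j\in\{0,1\}$. The case $S=-1$ is symmetric, and the converse is immediate.

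Let $g(\omega)=3\omega^2-2\omega^3$. This homeomorphism of $[0,1]$ is inserted for use in Appendix C. Define the compact semialgebraic set
$$K_e=\{L(\xi,\omega):\ \omega\in[0,1],\ \xi\in D(g(\omega))\}.$$
By (13), the trajectories of (3) in $K_e$ keep $\omega$ fixed and are exactly the motions just considered. Therefore
$$K_e\setminus\operatorname{Viab}(K_e)=\{L(0,\omega):\ \omega\in[0,1],\ g(\omega)\notin A_e\}.\tag{14}$$
The slice $K_e^0=L(D(0)\times\{0\})$ is a finite union of rational polytopes, and it is control invariant iff $0\in A_e$. Descriptions of both sets are computable from $e$.

*Proof of Theorem 2.* The hardness claims and part (c) follow from (11), (14) and the statement about $K_e^0$.

For the upper bounds, code a curve by its values at rational times. It is a trajectory of (3) iff each coordinate is 1-Lipschitz and has total variation $T$ on $[0,T]$ for every integer $T$. This is an arithmetical condition on the code. So is remaining in a given closed semialgebraic set. Control invariance says that for every initial state in the set there exists such a code, and hence is $\Pi^1_2$.

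A closed set is control invariant as soon as each of its points admits a trajectory that stays in it for a positive time. Indeed, a maximal such trajectory with a finite endpoint would have a limit in the set and could be extended.

For a finite union of polytopes, the shape of the set near $x$ depends, up to translation, only on the signs of the defining affine functions at $x$. Since (3) is translation invariant, it suffices to test one rational point from each sign cell contained in the set. These finitely many points are computable, and each test is $\Sigma^1_1$. This proves the upper bound in (b). ∎

### C. Proof of Theorem 3

Membership in $\mathcal H$ is decidable by Tarski's theorem. The coding of trajectories in Appendix B shows that both problems in (a) are $\Pi^1_2$, since the relevant inequalities need only be checked at rational times.

For hardness, write
$$D(\omega)=[-1,1]^k\cap\bigcup_i\{\xi:\ \ell_{ij}(\xi,\omega)\le0\text{ for all }j\}.$$
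There are finitely many $\ell_{ij}$, each linear in $\xi$ with coefficients affine in $\omega$. Choose rational linear coordinates $(\xi,\omega,\nu)$ on $\mathbb R^n$ in which $L(\xi,\omega)$ is $(\xi,\omega,0)$. Let $\bar\omega$ be the point of $[0,1]$ nearest to $\omega$, and set
$$P_e=\prod_i\sum_j[\ell_{ij}(\xi,g(\bar\omega))]_+^2+\sum_{j=1}^k[|\xi_j|-1]_+^2+(\omega-\bar\omega)^2+\|\nu\|_2^2.$$
This function is semialgebraic and has zero set $K_e$. It is $C^1$ because $g'(0)=g'(1)=0$.

Given $x$, let $x^*$ have coordinates $(0,\bar\omega,0)$. Replacing $x$ by $x^*+\lambda(x-x^*)$ preserves $\bar\omega$ and multiplies $\xi$, $\nu$ and $\omega-\bar\omega$ by $\lambda$. Each term of $P_e$ is multiplied by at most $\lambda^2$, so (6) holds.

On $\{P_e\le1\}$ we have $|\xi_j|\le2$, $|\omega-\bar\omega|\le1$ and $\|\nu\|_2\le1$. This set is therefore bounded, and on it $\|x-x^*\|_\infty\le\Lambda/2$ for an integer $\Lambda$ independent of $e$. Hence Lemma 1 applies to
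$$h_e(x,z)=z-[z-\tfrac12]_+^2-P_e(\Lambda x),$$
with $K=K_e/\Lambda$. Rescaling space and time shows that $\operatorname{Viab}(K_e/\Lambda)=\operatorname{Viab}(K_e)/\Lambda$.

By Lemma 1(a) and [1, Corollary 1], $h_e$ is a CBF. The set $\{h_e\ge0\}$ is compact. At a zero of $h_e$ with $P_e>0$, (6) shows that $\nabla P_e\ne0$. At a zero with $P_e=0$, we have $z\in\{0,1+\sqrt3/2\}$, where $\partial h_e/\partial z\ne0$. Thus $h_e\in\mathcal H$.

By Lemma 1(c) and (14), each property in (a) holds for $h_e$ iff $A_e=[0,1]$. With (11), this proves (a). By Lemma 1(b), the bound (5) can be met from $(L(0,\omega)/\Lambda,\frac12)$, for $\omega\in[0,1]$, iff $g(\omega)\in A_e$. Choosing $A_e$ non-Borel proves (c).

For (b), use instead
$$P_e^0=\min_i\sum_j[\ell_{ij}(\xi,0)]_++\sum_{j=1}^k[|\xi_j|-1]_++|\omega|+\|\nu\|_1.$$
This is a ReLU network with zero set $K_e^0$. It satisfies (6) with $x^*=0$, and $\{P_e^0\le1\}$ is bounded independently of $e$. For a sufficiently large fixed $\Lambda$, Lemma 1 applies to $1-|z-1|-P_e^0(\Lambda x)$. This network is a viscosity CBF with a bounded safe set, and each of the two properties holds iff $0\in A_e$. Part (b) follows from (11). ∎

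## References

[1] D. Hirsch, J. Fernández Fisac, and S. Herbert, "Viscosity CBFs: Bridging the control barrier function and Hamilton-Jacobi reachability frameworks in safe control theory," arXiv:2510.09929, 2025.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conf.*, 2019.

[3] J. J. Choi, D. Lee, K. Sreenath, C. J. Tomlin, and S. L. Herbert, "Robust control barrier-value functions for safety-critical control," *IEEE Conf. Decision and Control*, 2021.

[4] H. Zhang, J. Wu, Y. Vorobeychik, and A. Clark, "Exact verification of ReLU neural control barrier functions," *NeurIPS*, 2023.

[5] M. Hess, J. Bosch, C. Bohn, and S. Hohmann, "Robust and nonsmooth control barrier functions based on captivity-escape games," arXiv:2612.00793, 2026.

[6] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

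[7] B. Yarbrough, J. Wayment, J. Wang, P. E. Paré, and S. Sundaram, "Hyperlyve: Parallelized enumeration and exact Lyapunov stability certification for deep ReLU networks," arXiv:2611.21599, 2026.

[8] A. Wurm, "Security properties of neural networks as decision problems," arXiv:2609.39768, 2026.

[9] G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer, "Reluplex: An efficient SMT solver for verifying deep neural networks," *Computer Aided Verification*, 2017.

[10] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Math. Programming*, vol. 39, 1987.

[11] J. Liu, N. Zhan, and H. Zhao, "Computing semi-algebraic invariants for polynomial dynamical systems," *EMSOFT*, 2011.

[12] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[13] E. Asarin, O. Maler, and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoret. Comput. Sci.*, vol. 138, 1995.

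[14] E. Asarin and O. Maler, "Achilles and the tortoise climbing up the arithmetical hierarchy," *J. Comput. System Sci.*, vol. 57, 1998.

[15] O. Bournez, "Achilles and the tortoise climbing up the hyper-arithmetical hierarchy," *Theoret. Comput. Sci.*, vol. 210, 1999.

[16] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[17] E. L. Post, "Recursive unsolvability of a problem of Thue," *J. Symbolic Logic*, vol. 12, 1947.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.

[19] L. J. Stockmeyer, "The polynomial-time hierarchy," and C. Wrathall, "Complete sets and the polynomial-time hierarchy," *Theoret. Comput. Sci.*, vol. 3, 1976.

[20] H. Rogers, *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[21] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*. Birkhäuser, 1997.

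[22] A. I. Subbotin, *Generalized Solutions of First-Order PDEs*. Birkhäuser, 1995.

[23] E. D. Sontag, "Real addition and the polynomial hierarchy," *Inform. Process. Lett.*, vol. 20, 1985.

[24] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
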